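# When Do Blank Cards Yield an Interval Scale? Recovery Rates for the Deck of Cards Method with Unknown Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Deck of Cards Method is meant to turn statements of preference intensity into an interval scale. A recent probabilistic version lets the Decision Maker translate value differences into at most $K$ blank cards through unknown thresholds. We determine when, and how accurately, such answers fix the scale if no form is imposed on the value function. We assume that the answers are known for all pairs, and that the values fill an interval somewhat more than twice as long as the largest threshold. For values with mesh $\eta$ and answers with imprecision $\eta$, the worst-case error is, up to constants, an explicit arithmetic function of the thresholds. It does not vanish for commensurable thresholds, such as those of the usual linear card scales, and it is of order $\eta^{1-1/K}$, up to a logarithm, for almost all thresholds. Our main result concerns exact answers on $n$ alternatives drawn from an unknown Lipschitz density bounded away from zero. With high probability the worst compatible value function still has error at least of order $n^{-1+1/K}$. Yet for almost every threshold ratio and large $n$, a polynomial-time estimator that uses only two cards has error at most $(\log n)^6/n$. No fixed number of cards improves on the order $1/n$. Under uniform priors and with $K\geqslant2$, a draw from the posterior attains the same near-optimal rate.

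## 1. Introduction

In Multiple Criteria Decision Aiding, a ranking of the alternatives is often not enough. Scores that are averaged or combined into a composite indicator must lie on an interval scale, so that ratios of differences are meaningful. The Deck of Cards Method obtains such scores by asking a Decision Maker (DM) to separate objects with blank cards (Figueira and Roy, 2002; Corrente et al., 2021). MACBETH does the same with six verbal categories of difference (Bana e Costa and Vansnick, 1994). The Deck-of-cards-based Ordinal Regression (DOR) of Barbati et al. (2024) fits a value function to the cards, taking each card to be worth the same amount.

Grillo and Zappalà (2026) dropped this last assumption. In their Bayesian DOR (B-DOR), the number of cards only indicates which band contains a value difference, and the thresholds between the bands are unknown. They prove regret bounds for predicting the answers, for additive value functions with finitely many parameters. They study by simulation how many cards should be allowed and whether probabilistic inference improves on hard constraints. Their model raises a more basic question. Once the thresholds are unknown, every answer is ordinal, and it is no longer evident that the cards yield an interval scale at all. Additivity over several criteria hides the issue, because it makes the ranking itself carry cardinal information (Debreu, 1960). That help is absent when one builds a scale on a single criterion, or scores alternatives without an aggregation model.

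Existing results do not quantify this. Difference measurement assumes that any two differences can be compared (Krantz et al., 1971). Its finite-sample counterpart is ordinal embedding (Kleindessner and von Luxburg, 2014; Arias-Castro, 2017). On the line, Ellenberg and Jain (2019) obtain error $O(\eta\log(1/\eta))$ at mesh $\eta$ from exact comparisons of distances, which a bounded number of cards cannot supply. For finitely many thresholds, the literature mainly asks whether a representation exists (Cozzens and Roberts, 1982; Doignon, 1987; Chuangpishit et al., 2017; Janssen and Zhang, 2021). The last two works use chains of threshold-sized steps, as we do. On a continuum, the role of an irrational ratio for uniqueness is classical in the theory of simultaneous Abel equations (Zdun, 1989). Work on reconstructing geometric graphs, such as Arias-Castro et al. (2018) and Dani et al. (2021), treats one threshold and relies on a small radius or on uniformly distributed points. To our knowledge, no recovery rate was known for a fixed number of unknown thresholds. Our contributions are as follows.

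- *The worst-case accuracy of a card scale* (Section 3.1). For densely spread values on a long enough range, and boundedly imprecise answers, we determine the error up to constants for every threshold vector. It tends to zero exactly when some ratio of thresholds is irrational. The best exponent with $K$ cards is $1-1/K$.
- *A limit of hard constraints* (Section 3.2). For $n$ random alternatives and exact answers, some compatible value function has error at least of order $n^{-1+1/K}$, with high probability.
- *A near-optimal estimator that needs two cards* (Sections 4.1–4.3). For exact answers, an unknown Lipschitz density and almost every threshold ratio, its error is $1/n$ up to logarithms. This is optimal, up to logarithms, for any fixed number of cards.
- *A separation between probabilistic and worst-case inference* (Section 4.4). Under uniform priors, with exact answers and $K\geqslant2$, almost all the volume of the compatible polytope is polynomially closer to the truth than its farthest point.

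Section 2 sets out the model. Section 3 treats hard constraints and Section 4 the two-card method. Section 5 gives a small example and Section 6 concludes. All proofs are in the supplementary material that follows.

## 2. Structure and background

### 2.1. Values, thresholds and the card table

Let $A$ be a set of $n$ alternatives and $U:A\to[0,R]$ the DM's value function. The DM may place up to $K\geqslant1$ cards, the quantity called $e_{\max}$ in B-DOR. As in B-DOR, the thresholds are unknown and common to all sessions. We take the first as the unit of value:
$$1=\theta_1<\theta_2<\dots<\theta_K,\qquad \mathcal T=\{0,\pm\theta_1,\dots,\pm\theta_K\}.$$
Shown two alternatives, the DM names the better one and places one card for each threshold that the perceived difference reaches. The answer thus says, for each $t\in\mathcal T$, whether the perceived difference of $b$ over $a$ is above or below $t$.

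The answers have *imprecision* $\varepsilon$ if each perceived difference is within $\varepsilon$ of $U(b)-U(a)$. The errors are otherwise arbitrary. The answers are *exact* if $\varepsilon=0$. The *card table* is the collection of answers for all pairs.

With exact answers, $O(n\log n+Kn)$ sessions on two alternatives determine the table: one sorts $A$ and then sweeps two pointers along the ranking for each threshold. Several sessions are needed, because a single session containing all of a dense set $A$ produces no cards.

**Assumption 1 (Range).** $2\theta_K+1\leqslant R\leqslant B$ for a known constant $B$.

This assumption is in force throughout. We call $U$ *$\eta$-dense* if every interval $(x,x+\eta]\subseteq[0,R]$ contains a value of $U$. For the statistical results we use the following condition.

**Assumption 2 (Random alternatives).** The values $U(a)$ are independent draws from an unknown density $f$ on $[0,R]$, which is $B$-Lipschitz and satisfies $1/B\leqslant f\leqslant B$.

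### 2.2. Compatible value functions

A function $V:A\to\mathbb R$ is *$\varepsilon$-compatible* with the table if there are thresholds $1=\theta'_1\leqslant\dots\leqslant\theta'_K$ such that
$$V(b)-V(a)\geqslant t'-\varepsilon\quad\text{whenever the difference of $b$ over $a$ is declared above } t\in\mathcal T. \tag{1}$$
Here $t'$ is the element of $\{0,\pm\theta'_m\}$ that corresponds to $t$. Reversing the pair gives the matching upper bounds. We say *compatible* when $\varepsilon=0$. These are linear constraints on $(V,\theta')$, of the kind used in Robust Ordinal Regression (Greco et al., 2008).

Write $\operatorname{osc}V=\max V-\min V$ and $\bar V=(V-\min V)/\operatorname{osc}V$, with $\bar V=0$ for constant $V$. We measure error by
$$d(U,V)=\max_{a\in A}|\bar U(a)-\bar V(a)|.$$
It satisfies the triangle inequality and vanishes exactly when $U$ and $V$ define the same interval scale.

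### 2.3. The resolution of a card scale

Let $\|x\|$ be the distance from $x$ to the nearest integer. For integers $k\geqslant1$ and $0<\eta\leqslant1$, define
$$\delta_k=\max_{m\leqslant K}\|k\theta_m\|,\qquad \omega(\eta)=\max_{k\geqslant1}\min\Big\{\frac1k,\frac{\eta}{\delta_k}\Big\}, \tag{2}$$
with $\eta/0=\infty$. We call $\omega$ the *resolution* of the card scale.

To interpret it, add a wave of frequency $k$ to the values. The ranking survives amplitudes of order $1/k$. Differences of size $\theta_m$ change by $O(\eta)$ for amplitudes of order $\eta/\delta_k$. So $\omega(\eta)$ measures the largest wave that passes both checks.

For $K\geqslant2$, the thresholds are *badly approximable* if $\delta_k\geqslant\beta k^{-1/(K-1)}$ for some $\beta>0$ and all $k$. The geometric scale $\theta_m=2^{(m-1)/K}$ is an example (Cassels, 1957, Chapter V).

**Proposition 2.1.**

1. For all thresholds, $\omega(\eta)\geqslant\max\{\eta,\tfrac12\eta^{1-1/K}\}$.
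2. $\omega(\eta)\to0$ as $\eta\to0$ if and only if some $\theta_m$ is irrational.
3. Let $K\geqslant2$. For badly approximable thresholds, $\omega(\eta)=O(\eta^{1-1/K})$. For Lebesgue-almost all $(\theta_2,\dots,\theta_K)$, $\omega(\eta)=O(\eta^{1-1/K}\log^{2/K}(1/\eta))$ as $\eta\to0$.

## 3. Recovery by hard constraints

### 3.1. Arbitrary alternatives

**Theorem 3.1 (Worst-case accuracy).** *There are $c,C>0$, depending only on $K$ and $B$, such that the following hold under Assumption 1 for every $0<\eta\leqslant8^{-K}$.*

*(a) If $U$ is $\eta$-dense and the answers have imprecision $\eta$, then every $\eta$-compatible $V$ satisfies $d(U,V)\leqslant C\omega(\eta)$.*

*(b) There are a finite set $A$ and two $\eta$-dense functions $U,V:A\to[0,R]$ that give the same exact table under the thresholds $\theta$ and satisfy $d(U,V)\geqslant c\,\omega(\eta)$.*

In (a), $U$ itself is $\eta$-compatible, so a suitable $V$ exists and can be found by linear programming. By (b), no method has a better worst-case order, even if it knows the thresholds and the DM never errs.

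The spacing of the thresholds therefore matters as much as their number. A DM who rounds or truncates a multiple of the value difference has integer thresholds. Then $\omega\equiv1$, however many cards are allowed. For almost all other spacings, each extra card improves the exponent.

### 3.2. Random alternatives

The functions in Theorem 3.1(b) come from a specially chosen grid. Random alternatives produce differences within about $n^{-2}$ of a threshold, and one might hope that such tight constraints shrink the compatible set much further. They do not.

**Theorem 3.2 (Size of the compatible set).** *Under Assumptions 1 and 2 and with exact answers, with probability at least $1-C/n$,*
$$c\,\omega(1/n)\ \leqslant\ \sup_{V\text{ compatible}}d(U,V)\ \leqslant\ C\,\omega(\log n/n),$$
*where $c,C>0$ depend only on $K$ and $B$. In particular, the supremum is at least $\tfrac c2\,n^{-1+1/K}$.*

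With two cards, compatibility alone thus guarantees at best the order $n^{-1/2}$. The next section nearly squares this error.

## 4. The two-card method

Let $K\geqslant2$ and let the answers be exact. The method only records whether a pair received zero, one, or at least two cards. Half of the alternatives are used to build a rough ruler, and the other half to measure and remove its distortion. The constants $C_0$, $\kappa$ and $q_0$ below depend only on $B$ and are fixed in the proof.

### 4.1. From the table to a ruler

The *pilot* consists of the first $n'=\lfloor n/2\rfloor$ alternatives drawn, numbered in increasing order of preference. For coprime integers $1\leqslant p<q$, put
$$N=q^2,\qquad P=pq,\qquad Q=N-P.$$
We measure values in *cells*, setting $x(a)=NU(a)/(1+\theta_2)$. The first two thresholds become $t_1=\gamma N$ and $t_2=N-t_1$, where $\gamma=1/(1+\theta_2)$. If $|\gamma-p/q|\leqslant q^{-2}$, they are within one cell of $P$ and $Q$.

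A non-decreasing vector $y\in\mathbb R^{n'}$ is *regular* if, for all $i\leqslant i'\leqslant i''$ with $i<i''$, and with $\sigma=1+(i''-i)N/n$,
$$\frac{\sigma}{C_0}-C_0\leqslant y_{i''}-y_i\leqslant C_0\sigma, \tag{3}$$
$$\Big|y_{i'}-y_i-\frac{i'-i}{i''-i}(y_{i''}-y_i)\Big|\leqslant C_0\Big(\lceil\sqrt\sigma\,\rceil+\frac{\sigma^2}{N}\Big). \tag{4}$$
Thus $y$ is locally close to a linear function of the rank.

The linear programme $\mathrm{LP}(p,q)$ asks for a regular $y$ with $y_1=0$ and $y_{n'}\geqslant1.4N$ such that, for all pilot pairs $i<i'$:

- $y_{i'}-y_i\geqslant P-1$ if the pair received at least one card, and $y_{i'}-y_i\leqslant P+1$ otherwise;
- $y_{i'}-y_i\geqslant Q-1$ if it received at least two cards, and $y_{i'}-y_i\leqslant Q+1$ otherwise.

Given a solution, the $k$-th *anchor* is the first pilot alternative with $y_i\geqslant k$, for $k=0,\dots,\lfloor y_{n'}\rfloor$. Let $z_k$ be its true value in cells. The unknown distortion of the ruler is $g_k=z_k-k$.

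### 4.2. Measuring the distortion

Let $\mathcal D$ be the set of $N$ consecutive integers starting at $\lceil N/5\rceil$. For $k\in\mathcal D$ define
$$(Tk,\ t(k))=\begin{cases}(k+P,\ t_1)&\text{if }k+P\in\mathcal D,\\ (k-Q,\ -t_2)&\text{otherwise.}\end{cases}$$
The map $T$ is rotation by $P$ modulo $N$, a device familiar from the two-period theorem of Fine and Wilf (1965). It has period $q$, and its orbits are the residue classes modulo $q$.

Set $\Lambda=\lceil\kappa\log q\rceil$, and choose $J$ with $16q\leqslant2^J<32q$. For $0\leqslant j\leqslant J$, let
$$s_j=2^j\Lambda,\qquad W_j(k)=\{k-s_j,\dots,k+s_j\},\qquad I_{j,k}=[z_{k-3s_j},z_{k+3s_j}).$$
For a sequence $u$, define the window mean and the block mean
$$E_ju(k)=\operatorname*{mean}_{l\in W_j(k)}u_l,\qquad G_ju(k)=2^{-j}\sum_{0\leqslant r<2^j}E_ju(T^rk).$$
The mean $G_0g$ is close to $g$, while $G_J$ averages almost uniformly over $\mathcal D$. We estimate the differences between successive levels through the functions
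$$\varphi_{j,k}(x)=\operatorname*{mean}_{l\in W_j(k)}\big[\mathbb I(z_l\leqslant x)-\mathbb I(z_{l+Tk-k}\leqslant x+t(k))\big],$$
$$\chi_{j,k}(x)=\operatorname*{mean}_{l\in W_{j+1}(k)}\mathbb I(z_l\leqslant x)-\operatorname*{mean}_{l\in W_j(k)}\mathbb I(z_l\leqslant x).$$
For $j<J$ and $0\leqslant r<2^{j+1}$, combine them into
$$F_{j,k,r}=2^{-j-1}\chi_{j,T^rk}-w_{j,r}\,\varphi_{j,T^rk},\qquad w_{j,r}=2^{-j-1}\min\{r+1,\ 2^{j+1}-1-r\}.$$

At $x=x(a)$, each indicator above can be read from the answer on $a$ and an anchor, since ties have probability zero. The table therefore determines $\hat F_{j,k,r}$, the mean of $F_{j,k,r}(x(a))$ over the non-pilot alternatives with $x(a)\in I_{j,T^rk}$. We set it to zero if there are none.

Finally, define an affine map on $N$-periodic sequences by
$$\Psi(u)_k=G_Ju(k)+\sum_{j<J}\ \sum_{r<2^{j+1}}\hat F_{j,k,r}\,\big(6s_j+u_{T^rk+3s_j}-u_{T^rk-3s_j}\big),\qquad k\in\mathcal D. \tag{5}$$
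The bracket is the length that $I_{j,T^rk}$ would have if the distortion were $u$.

> **Algorithm 1. Two-card scale recovery**
>
> *Input:* the card table and $B$. *Output:* a value function $\hat U$ on $A$.
>
> 1. Find the largest $q$ with $q_0\leqslant q\leqslant\sqrt{n/\log n}$ for which some $\mathrm{LP}(p,q)$ is feasible. If there is none, return the ranks.
> 2. Using only the pilot, select such a $p$ and a solution $y$, and form the anchors.
> 3. Compute the means $\hat F_{j,k,r}$.
> 4. Starting from $u=0$, repeat $u\leftarrow\Psi(u)$ a total of $\lceil4\log N\rceil$ times.
> 5. Return $\hat U(a)=k(a)+u_{k(a)}$. Here $k(a)$ is the largest index of an anchor not strictly preferred to $a$, or $0$ if there is none.

Line 1 solves $O(n)$ linear programmes with $O(n^3)$ constraints each, so the algorithm runs in polynomial time. It uses neither the thresholds nor the density.

### 4.3. Recovery guarantee

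Let $q_n$ be the largest $q\leqslant\sqrt{n/\log n}$ such that $|\gamma-p/q|\leqslant q^{-2}$ for some $p$ coprime to $q$.

**Theorem 4.1 (Near-optimal recovery from two cards).** *Let $K\geqslant2$, let Assumptions 1 and 2 hold, and let the answers be exact. There is a constant $C$, depending only on $B$, such that with probability at least $1-C/n$,*
$$d(\hat U,U)\leqslant C\,\frac{\log^2(2q_n)}{q_n^2}.$$
*The bound tends to zero for every irrational $\theta_2$. It is $O(\log^3n/n)$ if $\theta_2$ is a badly approximable number, and $o(\log^6n/n)$ for almost every $\theta_2$.*

The gain over Theorem 3.2 has a simple source. Comparing two differences takes a chain of about $\sqrt n$ threshold-sized steps, each uncertain by about $1/n$. A compatible value function can make all these errors point the same way. The block means average over many parallel chains, whose sampling errors cancel.

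**Theorem 4.2 (Limits of every estimator).** *Let Assumption 1 hold and let the answers be exact. Consider any estimator, which may know $\theta$ and $R$.*

*(a) For independent uniform values on $[0,R]$, its error is at least $1/(8(2K+1)n)$ with probability at least $3/4-2/n$.*

*(b) Suppose that all thresholds are rational, with common denominator $k$, and that $B\geqslant2R$. For each $n$ there is a density satisfying Assumption 2 under which the error is at least $1/(240Rk^2)$ with probability at least $1/2-o(1)$.*

Part (b) includes $K=1$. In this model one card never suffices, two cards almost always give the optimal exponent, and no fixed number of further cards improves it.

### 4.4. The Bayesian posterior

For the next statement the values are normalised to $[0,1]$, and all $K$ thresholds are free.

**Corollary 4.3 (Typical and extreme compatible functions).** *Fix $K\geqslant2$. Let the values be independent and uniform on $[0,1]$. Independently, let the thresholds be uniform on $\Theta=\{0<\vartheta_1<\dots<\vartheta_K<1/3\}$. With exact answers, the posterior is uniform on the polytope $\Pi$ of pairs $(V,\vartheta')\in[0,1]^n\times\Theta$ that reproduce the table. With probability tending to one:*

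*(a) a uniform draw from $\Pi$ satisfies $d(U,V)\leqslant\log^6n/n$;*

*(b) some point of $\Pi$ satisfies $d(U,V)\geqslant n^{-1+1/K}/\log n$.*

In this model, sampling the polytope, as in Stochastic Multicriteria Acceptability Analysis (Lahdelma et al., 1998), is polynomially more accurate than the guarantee valid for all its points. The corollary concerns the exact posterior. It makes no claim about the logistic composite likelihood of B-DOR.

## 5. An illustrative example

A DM who rounds five times the value difference to the nearest integer, as in the simulations of Grillo and Zappalà (2026), has thresholds $(1,3,5,7,9)$ in our unit. The map $\psi(x)=x+\tfrac17\sin(2\pi x)$ is increasing and commutes with integer shifts. Hence $U$ and $\psi\circ U$ give identical exact answers in every possible session. Yet $\psi$ turns the two equal differences between $\tfrac14,\tfrac34,\tfrac54$ into $\tfrac3{14}$ and $\tfrac{11}{14}$. This does not conflict with those simulations, which use an additive model and assess rankings.

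Table 1 compares this scale with a two-card scale in the golden ratio. For the latter, the maximum in (2) is attained at $k=8$, $21$ and $55$, respectively.

*Table 1. The resolution $\omega(\eta)$ of two card scales.*

| Thresholds | $\eta=10^{-2}$ | $\eta=10^{-3}$ | $\eta=10^{-4}$ |
|---|---|---|---|
| $(1,3,5,7,9)$ | 1 | 1 | 1 |
| $(1,(1+\sqrt5)/2)$ | 0.125 | 0.047 | 0.012 |

## 6. Conclusion

For densely spread values on a long enough range, blank cards with unknown thresholds determine an interval scale exactly when the thresholds are incommensurable. The worst-case error is the resolution $\omega$, up to constants. For exact answers on random alternatives from a positive Lipschitz density, two cards almost always give the optimal rate $1/n$ up to logarithms. Hard constraints alone cannot guarantee this rate with any fixed number of cards.

Several questions remain. Logarithmic factors separate the bounds of Theorems 4.1 and 4.2(a). The constants in Algorithm 1 are large, so it establishes a rate and is not a proposal for small reference sets. Imprecise answers are covered only by Theorem 3.1, and we have not determined the rate under small random response noise. Thresholds that drift between sessions are also left for future work.

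## Supplementary material

### A. Preliminaries

**Lemma A.1.** *For non-constant $U$, $d(U,V)\leqslant2\operatorname{osc}(V-U)/\operatorname{osc}U$.*

*Proof.* We have
$$(\bar V-\bar U)\operatorname{osc}U=\big[(V-\min V)-(U-\min U)\big]+\bar V\,(\operatorname{osc}U-\operatorname{osc}V).$$
Each of the two terms is at most $\operatorname{osc}(V-U)$ in absolute value. ∎

For an integer $k\geqslant1$ and $0<\alpha\leqslant1/(8\pi k)$, define on $\mathbb R$
$$H(x)=\alpha\big[\cos(2\pi k(x-R/2))-\cos(\pi kR)\big],\qquad\psi(x)=x+H(x).$$
Then $H(0)=H(R)=0$, and
$$|H'|\leqslant\tfrac14,\qquad|H(x+t)-H(x)|\leqslant2\pi\alpha\delta_k\quad(t\in\mathcal T). \tag{6}$$
In particular, $\psi$ is an increasing bijection of $[0,R]$.

**Lemma A.2.** *If $U$ is $1/(4k)$-dense and $|V-\psi\circ U|\leqslant\alpha/4$, then $d(U,V)\geqslant\alpha/(3R)$.*

*Proof.* The function $V$ is within $d(U,V)\operatorname{osc}V$ of an affine function of $U$. Hence, on the values of $U$, $H$ is within $\epsilon=\alpha/4+d(U,V)\operatorname{osc}V$ of an affine function.

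Since $R\geqslant3$, there are values $x_1<x_2<x_3$ within $1/(8k)$ of $R/2$, $R/2+1/(2k)$ and $R/2+1/k$. Both $H(x_1)$ and $H(x_3)$ exceed $H(x_2)$ by at least $\sqrt2\alpha$. Affine functions are monotone, so $2\epsilon\geqslant\sqrt2\alpha$. The claim follows from $\operatorname{osc}V\leqslant R+\alpha/2\leqslant1.01R$. ∎

**Proof of Proposition 2.1.** (1) The term $k=1$ gives $\omega\geqslant\eta$. If $K=1$ then $\omega=1$. Otherwise put $M=\lfloor\eta^{-1/K}\rfloor$. Dirichlet's theorem gives $1\leqslant k\leqslant M^{K-1}$ with $\delta_k\leqslant1/M$. Hence $\omega\geqslant\min\{M^{1-K},\eta M\}\geqslant\tfrac12\eta^{1-1/K}$.

(2) A common denominator $k$ gives $\delta_k=0$, so $\omega\geqslant1/k$. If some threshold is irrational, then every $\delta_k>0$. For each $k_0$, we then have $\omega(\eta)\leqslant\max\{1/k_0,\ \eta/\min_{k\leqslant k_0}\delta_k\}$, so $\omega\to0$.

(3) We use
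$$\min\{1/k,\eta/\delta_k\}\leqslant k^{-1/K}(\eta/\delta_k)^{1-1/K}.$$
This proves the first claim. By Borel–Cantelli, almost all thresholds satisfy $\delta_k\geqslant\beta(k\log^2(k+1))^{-1/(K-1)}$ for some $\beta>0$ and all $k$. The maximiser in (2) is at most $1/\eta$ by part 1, and the second claim follows. ∎

### B. Proofs for Section 3

In this section, constants depend only on $K$ and $B$.

**Lemma B.1 (Chains).** *In the setting of Theorem 3.1(a), let $\theta'$ be thresholds for $V$. For all $a,b\in A$ and $v\in\mathbb Z^K$, with $L=\sum_m|v_m|$,*
$$U(b)-U(a)>v\cdot\theta+(2L+1)\eta\quad\Longrightarrow\quad V(b)-V(a)\geqslant v\cdot\theta'-(L+1)\eta.$$

*Proof.* By (1), for $t\in\mathcal T$,
$$U(b)-U(a)>t+\eta\quad\Longrightarrow\quad V(b)-V(a)\geqslant t'-\eta. \tag{7}$$
This also holds when $a=b$, because then $t$ and $t'$ are negative. The case $L=0$ is (7) with $t=0$.

For $L\geqslant1$ we use induction. Regard $v$ as a list of $L$ steps $\pm\theta_m$. Suppose that some step $t$ satisfies $U(a)+t+\eta\in[0,R-\eta]$. Choose $a'$ with $U(a')-U(a)\in(t+\eta,t+2\eta]$. Apply (7) to $(a,a')$ and the induction hypothesis to $(a',b)$, and add.

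Such a step exists if both signs occur: by Assumption 1 and $\eta\leqslant1/4$, a positive step works when $U(a)\leqslant R/2$ and a negative one otherwise. If all steps are positive, any of them works, since $U(a)+t+2\eta<U(b)$.

If all steps are negative and a step $t$ fails, then $U(a)+t+\eta<0\leqslant U(b)$. Now (7) gives $V(b)-V(a)\geqslant t'-\eta\geqslant v\cdot\theta'-\eta$. ∎

**Proof of Theorem 3.1(a).** We first compare the thresholds. Fix $m\geqslant2$. Apply Lemma B.1 with $a=b$ and $(v_1,v_m)=\pm(-M,M')$, the other entries being zero. Let $M'\to\infty$ with $M/M'$ tending to a limit above $\rho_+$ for the plus sign, or below $\rho_-$ for the minus sign, where $\rho_\pm=(\theta_m\pm2\eta)/(1\mp2\eta)$. Letting these limits approach $\rho_\pm$ gives
$$\rho_--(1+\rho_-)\eta\leqslant\theta'_m\leqslant\rho_++(1+\rho_+)\eta.$$
Hence $|\theta'_m-\theta_m|\leqslant C\eta$.

Next we find short chains. By the transference theorem of Banaszczyk (1993), the covering radius of a lattice in $\mathbb R^K$, times the length of the shortest non-zero vector of its dual, is at most $K$. Write $\omega=\omega(\eta)$ and consider the lattice
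$$\Gamma=\Big\{\tfrac1{K\omega}\big(v\cdot\theta,\ \eta v_2,\dots,\eta v_K\big):v\in\mathbb Z^K\Big\}.$$
Its dual consists of the vectors
$$K\omega\Big(k,\ \frac{l_2-k\theta_2}{\eta},\dots,\frac{l_K-k\theta_K}{\eta}\Big),\qquad k,l_2,\dots,l_K\in\mathbb Z.$$
For $k\ne0$, such a vector has length at least $K\omega\max\{|k|,\delta_{|k|}/\eta\}\geqslant K$. For $k=0$, a non-zero one has length at least $K\omega/\eta\geqslant K$. So $\Gamma$ has covering radius at most one. Consequently, for every real $\tau$ there is $v\in\mathbb Z^K$ with
$$|v\cdot\theta-\tau|\leqslant K\omega,\qquad L=\textstyle\sum_m|v_m|\leqslant|\tau|+C_1\omega/\eta.$$

Given $a$ and $b$, take $\tau=U(b)-U(a)-C_2\omega$. Since $\eta\leqslant\min\{\omega,1/4\}$,
$$(2L+1)\eta\leqslant(2R+1+2C_1+C_2/2)\,\omega.$$
Also $U(b)-U(a)-v\cdot\theta\geqslant(C_2-K)\omega$. For large $C_2$, Lemma B.1 therefore applies, and
$$V(b)-V(a)\geqslant v\cdot\theta-C(L+1)\eta\geqslant U(b)-U(a)-C\omega.$$
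Thus $\operatorname{osc}(V-U)\leqslant C\omega$. Since $\operatorname{osc}U\geqslant2$, Lemma A.1 completes the proof. ∎

**Proof of Theorem 3.1(b).** Let $\lambda$ be uniform on $[2/\eta,4/\eta]$. Each event $\|\lambda\theta_m\|<1/(8K)$ has probability at most $1/(2K)$, so some $\lambda$ avoids all of them. Let the values of $U$ be the multiples of $1/\lambda$ in $[0,R]$. Every difference of distinct values is then at distance at least $s=\eta/(32K)$ from $\mathcal T$.

Let $k$ attain the maximum in (2). Set $\alpha=c\,\omega(\eta)$ and $V=\psi\circ U$, so that $\alpha\leqslant c/k$ and $\alpha\delta_k\leqslant c\eta$. If $x'-x\geqslant t+s$, then (6) gives, for small $c$,
$$\psi(x')-\psi(x)\geqslant t-2\pi c\eta+\tfrac34s>t.$$
The case $x'-x\leqslant t-s$ is symmetric. So the two tables agree.

Both functions are $\eta$-dense. Moreover $1/k\geqslant\omega\geqslant\tfrac12\eta^{1-1/K}\geqslant4\eta$, so Lemma A.2 applies. ∎

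**Proof of Theorem 3.2.** By enlarging $C$, we may assume that $n$ is large. With probability at least $1-C/n$, $U$ is $(C\log n/n)$-dense. The upper bound follows from Theorem 3.1(a), since $\omega(C\eta)\leqslant C\omega(\eta)$.

For the lower bound we use a path count that is standard in first-passage percolation (Kesten, 1986). For $a\ne b$ and $t\in\mathcal T$, draw an arc from $a$ to $b$ with cost $U(a)+t-U(b)$ whenever this cost is positive.

There are at most $n^{L+1}(2K+1)^L$ choices of $L+1$ distinct alternatives and $L$ steps. For each choice, the $L$ costs have joint density at most $B^L$. They are all positive with sum at most $\sigma$ with probability at most $(B\sigma)^L/L!$. Put $c_1=1/(e^2(2K+1)B)$. The expected number of simple paths with $L$ arcs and cost at most $c_1L/n$ is then at most $ne^{-L}$. So, with probability at least $1-2/n^2$, every simple path with $L\geqslant3\log n$ arcs costs at least $c_1L/n$.

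Let $k$ attain $\omega(1/n)$, and take $\alpha=c_1\omega(1/n)/(8\pi)$ in $H$. Define
$$h(b)=\min\big\{H(U(a))+\sigma/2\big\},$$
where the minimum is over all $a$ and all paths from $a$ to $b$, and $\sigma$ is the cost of the path. The empty path is allowed, and the minimum is attained on a simple path.

Along any arc, $h$ increases by at most half the cost. Hence $V=U+h$ satisfies $V(b)-V(a)<t$ whenever $U(b)-U(a)<t$. Since $\mathcal T$ is symmetric and ties have probability zero, $V$ reproduces the table with thresholds $\theta$.

For a simple path from $a$ to $b$ with $L$ arcs and cost $\sigma$, (6) gives
$$|H(U(b))-H(U(a))|\leqslant\frac{c_1L}{4n}+\frac\sigma4.$$
Treating long and short paths separately,
$$H(U(a))+\frac\sigma2\geqslant H(U(b))+\frac14\Big(\sigma-\frac{c_1L}n\Big)\geqslant H(U(b))-\frac{\log n}n.$$
The empty path gives $h\leqslant H\circ U$. Therefore $|V-\psi\circ U|\leqslant\log n/n$. Both $\alpha$ and $1/k$ are at least of order $n^{-1+1/K}$, so Lemma A.2 applies for large $n$. ∎

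### C. Proof of Theorem 4.1

Here $C$ and all implied constants depend only on $B$. In Steps 1–4 they do not depend on $\kappa\geqslant1$, provided that $q_0$ is large enough in terms of $B$ and $\kappa$. Since $d\leqslant1$, we may assume $q_n\geqslant q_0$.

**Step 1: the true values are feasible.** Apply Bernstein's inequality to the intervals with endpoints on a grid of spacing $R/n$, and use monotonicity. With probability at least $1-C/n$, the number of pilot values in every interval $I\subseteq[0,R]$ is
$$n'\int_If+O\big(\sqrt{n|I|\log n}+\log n\big).$$
We condition on a pilot with this property, and write $U_1<\dots<U_{n'}$ for its values.

For $i<i''$, put $\Delta=(i''-i+\log n)/n$. The bounds on $f$ give
$$\Delta/C-C\log n/n\leqslant U_{i''}-U_i\leqslant C\Delta.$$
For $i\leqslant i'\leqslant i''$, the Lipschitz condition gives
$$i'-i=n'f(U_i)(U_{i'}-U_i)+O\big(n\Delta^2+\sqrt{n\Delta\log n}\big).$$
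Subtract $(i'-i)/(i''-i)$ times the same relation for $i''$, and divide by $n'f(U_i)$. This yields
$$\Big|U_{i'}-U_i-\frac{i'-i}{i''-i}(U_{i''}-U_i)\Big|\leqslant C\big(\Delta^2+\sqrt{\Delta\log n/n}\big).$$

When $N\leqslant n/\log n$, we have $N\Delta\leqslant\sigma\leqslant N\Delta+1$. Hence, for a suitable $C_0$, the vector $(x_i)$ of true pilot values in cells is regular for every admissible $q$. Its extreme entries are within $C$ of the ends of the support. That support has length $NR/(1+\theta_2)\geqslant1.5N$.

It follows that $y_i=x_i-x_1$ solves $\mathrm{LP}(p,q_n)$, for the $p$ in the definition of $q_n$. So the algorithm selects some $q\geqslant q_n$. From now on $p$, $q$ and $y$ are the selected ones. They depend only on the pilot.

**Step 2: the anchors.** For anchor indices $k\leqslant l\leqslant k+s$ with $s\geqslant1$, we claim that
$$s/C-C\leqslant z_{k+s}-z_k\leqslant Cs, \tag{8}$$
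$$\Big|z_l-z_k-\frac{l-k}s(z_{k+s}-z_k)\Big|\leqslant C(\sqrt s+s^2/N). \tag{9}$$
We also claim that, whenever the indices exist,
$$|z_{k+P}-z_k-t_1|\leqslant C,\qquad|z_{k+Q}-z_k-t_2|\leqslant C. \tag{10}$$

By (3), the $k$-th anchor has $y$-value $k+O(1)$. Applying (3) to both $y$ and $x$ proves (8), and shows that $\sigma\leqslant Cs$ for the two outer anchors.

If the outer anchors coincide, (9) is trivial. Otherwise let $\lambda$ be the ratio of ranks in (4), and put $\epsilon=\sqrt s+s^2/N$. Applying (4) to $y$ and to $x$ gives
$$l-k=\lambda s+O(\epsilon),\qquad z_l-z_k=\lambda(z_{k+s}-z_k)+O(\epsilon).$$
Together with (8), these imply (9).

For (10), take a large integer constant $C_1$. Anchors whose indices differ by $P+C_1$ have $y$-difference above $P+1$. They therefore received a card, and their true difference is at least $t_1$. Likewise, an index difference of $P-C_1$ forces a true difference of at most $t_1$. The interval $[k,k+P]$ can be shortened by $C_1$. It can also be extended by $C_1$ at one end, because $y_{n'}\geqslant1.4N$. Now (8) gives the first bound. The second is proved in the same way.

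As $t_1+t_2=P+Q=N$, (10) implies $|g_{k+N}-g_k|\leqslant C$. Let $\tilde g$ be the $N$-periodic sequence equal to $g$ on $\mathcal D$. There are $O(N)$ anchor indices, so
$$|g_k-\tilde g_k|\leqslant C\quad\text{for every anchor index }k. \tag{11}$$

**Step 3: an exact identity.** For large $q_0$ we have $3s_J\leqslant N/6$, so all indices used below exist. Put $\zeta=t_1-P=Q-t_2$, so that $t(k)=Tk-k+\zeta$. Since $\int[\mathbb I(z\leqslant x)-\mathbb I(z'\leqslant x)]\,\mathrm dx=z'-z$,
$$\int\varphi_{j,k}=E_jg(Tk)-E_jg(k)-\zeta,\qquad\int\chi_{j,k}=E_jg(k)-E_{j+1}g(k).$$
By the definition of the block means,
$$G_jg(k)-G_{j+1}g(k)=2^{-j-1}\sum_{r<2^j}\big[E_jg(T^rk)-E_jg(T^{r+2^j}k)\big]+2^{-j-1}\sum_{r<2^{j+1}}(E_j-E_{j+1})g(T^rk).$$
Telescoping each bracket turns the first term into
$$-\sum_{r<2^{j+1}}w_{j,r}\big[E_jg(T^{r+1}k)-E_jg(T^rk)\big].$$
Sum over $j<J$, and note that $g_k=G_0g(k)+O(\Lambda)$ by (8). We obtain, for $k\in\mathcal D$,
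$$g_k=G_Jg(k)+\sum_{j,r}\int F_{j,k,r}-\zeta\sum_{j,r}w_{j,r}+O(\Lambda). \tag{12}$$
The term containing the unknown $\zeta$ does not depend on $k$. It therefore has no effect on the interval scale.

We also need bounds on the integrands. By (10), the $l$-th summand of $\varphi_{j,k}(x)$ vanishes unless $|x-z_l|\leqslant C$. By (8), this leaves $O(1)$ indices $l$ for each $x$. So $|\varphi_{j,k}|\leqslant C/s_j$. Since $s_j\geqslant\Lambda$ is large, (8) also shows that $\varphi_{j,k}$ vanishes outside $I_{j,k}$, and that $|I_{j,k}|$ lies between $s_j/C$ and $Cs_j$.

The function $\chi_{j,k}$ also vanishes outside $I_{j,k}$, and $|\chi_{j,k}|\leqslant1$. An affine sequence has the same mean over concentric windows, so (9) gives $|\int\chi_{j,k}|\leqslant C(\sqrt{s_j}+s_j^2/N)$. Altogether,
$$|F_{j,k,r}|\leqslant C2^{-j},\qquad\frac{\big|\int F_{j,k,r}\big|}{|I_{j,T^rk}|}\leqslant C2^{-j}\Big(\frac1\Lambda+\frac1{\sqrt{s_j}}+\frac{s_j}N\Big). \tag{13}$$

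**Step 4: the sampling error.** The $n''=n-n'$ remaining values are independent of the pilot. Fix $j$ and $k$, and abbreviate $F_r=F_{j,k,r}$ and $I_r=I_{j,T^rk}$. Let $\pi_r$ be the probability of $I_r$, and $\mu_r$ the conditional mean of $F_r$ on $I_r$.

In cells, the density is of order $1/N$ and varies by a factor $1+O(s_j/N)$ on $I_r$. Hence $\pi_r$ is of order $s_j/N$, and
$$n''\pi_r\geqslant\frac{s_j\log n}C,\qquad\Big|\mu_r-\frac1{|I_r|}\int F_r\Big|\leqslant C2^{-j}\frac{s_j}N. \tag{14}$$

Let $\nu_r$ be the number of remaining values in $I_r$, and $S_r$ the sum of $F_r-\mu_r$ over them. Then $\hat F_r-\mu_r=S_r/\nu_r$. There are $O(n^2)$ triples $(j,k,r)$. By Bernstein's inequality and (14), with probability at least $1-C/n$, all of them satisfy
$$|\nu_r-n''\pi_r|\leqslant\frac{Cn''\pi_r}{\sqrt{s_j}}\leqslant\frac{n''\pi_r}2,\qquad|S_r|\leqslant\frac{C2^{-j}n''\pi_r}{\sqrt{s_j}}.$$
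It follows that
$$|\hat F_r-\mu_r|\leqslant\frac{C2^{-j}}{\sqrt{s_j}},\qquad\Big|\hat F_r-\mu_r-\frac{S_r}{n''\pi_r}\Big|\leqslant\frac{C2^{-j}}{s_j}. \tag{15}$$

By the second bound, $\sum_r|I_r|(\hat F_r-\mu_r)$ differs by $O(1)$ from the sum, over the remaining values, of the centred function
$$\xi(x)=\sum_{r<2^{j+1}}\frac{|I_r|}{n''\pi_r}\,(F_r(x)-\mu_r)\,\mathbb I(x\in I_r).$$
Each summand is at most $C2^{-j}N/n$ in absolute value.

At most $C\Lambda$ of the intervals $I_r$ contain a given point. Indeed, their centres $T^rk$ lie in one residue class modulo $q$, and each centre occurs at most 33 times. The centres of intersecting intervals differ by less than $6s_j\leqslant96q\Lambda$. Therefore
$$|\xi|\leqslant C\Lambda\frac Nn,\qquad\mathbb E\,\xi^2\leqslant C\Lambda\,4^{-j}\frac{N^2}{n^2}\sum_r\pi_r\leqslant C\Lambda^2\frac N{n^2}.$$
Since $N\log n\leqslant n$, Bernstein's inequality bounds the sum of $\xi$ by $C\Lambda$, for all $j$ and $k$, with probability at least $1-C/n$.

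By (14), the bias at level $j$ is at most $Cs_j^2/N$. Also $J\leqslant C\Lambda$ and $s_J\leqslant32q\Lambda$. Thus, for all $k\in\mathcal D$,
$$\Big|\sum_{j,r}\Big(|I_{j,T^rk}|\,\hat F_{j,k,r}-\int F_{j,k,r}\Big)\Big|\leqslant C\sum_{j<J}\Big(\Lambda+\frac{s_j^2}N\Big)\leqslant C\Lambda^2. \tag{16}$$
In addition, (13)–(15) give
$$\sum_{j,r}|\hat F_{j,k,r}|\leqslant C\Big(\frac J\Lambda+\frac1{\sqrt\Lambda}+\frac\Lambda q\Big). \tag{17}$$

**Step 5: contraction.** Since $J\leqslant C\log q$, we can fix $\kappa$, and then $q_0$, so that the right side of (17) is at most $1/4$.

For $N$-periodic $u$, $G_Ju(k)$ is the mean of $u$ under a probability distribution on the residues modulo $N$. Replacing the $2^J$ orbit points by the uniform distribution on the orbit changes this distribution by at most $q/2^J\leqslant1/16$ in total variation. A full orbit, averaged over $q$ consecutive shifts, is exactly uniform. The window $W_J$ consists of such groups of shifts, except for a fraction of at most $1/16$. So the distribution is within $1/8$ of uniform, and $\operatorname{osc}G_Ju\leqslant\tfrac14\operatorname{osc}u$.

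By (17), the linear part of the double sum in (5) is at most $\tfrac14\operatorname{osc}u$ in absolute value. Hence
$$\operatorname{osc}\big(\Psi(u)-\Psi(u')\big)\leqslant\tfrac34\operatorname{osc}(u-u').$$

Now $|I_{j,k}|=6s_j+g_{k+3s_j}-g_{k-3s_j}$. Substitute (16) into (12), and replace $g$ by $\tilde g$ using (11) and (17). This gives $\operatorname{osc}(\Psi(\tilde g)-\tilde g)\leqslant C\Lambda^2$, and therefore
$$\operatorname{osc}(\Psi(u)-\tilde g)\leqslant\tfrac34\operatorname{osc}(u-\tilde g)+C\Lambda^2.$$
At the start, $\operatorname{osc}\tilde g\leqslant CN$ by (8). After $\lceil4\log N\rceil$ iterations, $\operatorname{osc}(u-\tilde g)\leqslant C\Lambda^2$.

**Step 6: conclusion.** Consecutive anchors are within $C$ cells of each other. By Step 1 and (3), the extreme anchors are within $C$ cells of the ends of the support. With (11), this gives $x(a)=k(a)+\tilde g_{k(a)}+O(1)$ for every $a\in A$.

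Hence $\operatorname{osc}(\hat U-x)\leqslant C\Lambda^2$, while $\operatorname{osc}x\geqslant N$. Lemma A.1 gives $d(\hat U,U)\leqslant C\log^2q/q^2$. The stated bound follows because $q\geqslant q_n$.

Finally, let $\theta_2$, and hence $\gamma$, be irrational. Every continued-fraction convergent $p/q$ of $\gamma$ satisfies $|\gamma-p/q|\leqslant q^{-2}$, so $q_n\to\infty$. Consecutive denominators $q<q'$ satisfy $q'<1/\|q\gamma\|$.

If $\theta_2$ is badly approximable, so is $\gamma$. Then $q'=O(q)$, and $q_n^2$ is of order $n/\log n$.

For almost every $\gamma$, Borel–Cantelli gives $\|q\gamma\|\geqslant1/(q\log^{5/4}q)$ for all large $q$. Then $q_n^2\geqslant n/\log^{7/2}n$ for large $n$, and the bound is $O(\log^{11/2}n/n)$. ∎

### D. Proofs of Theorem 4.2 and Corollary 4.3

**Proof of Theorem 4.2.** (a) Fix $a\in A$. Condition on all the other values and on any randomness of the estimator. The table depends on $U(a)$ only through a partition of $[0,R]$ into at most $(2K+1)n$ intervals, and the estimate is constant on each.

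When $a$ is neither best nor worst, $\bar U(a)$ is a fixed affine function of $U(a)$ with slope at least $1/R$. In each interval, such values of $U(a)$ with error below $\tau$ therefore have total length at most $2\tau R$. So an error below $\tau$ has probability at most $2\tau(2K+1)n+2/n$. Take $\tau=1/(8(2K+1)n)$.

(b) Take $\alpha=1/(40k^2)$ in $\psi$, and let the values of $U$ be uniform. The values of $\psi\circ U$ have density $1/(R\,\psi'\circ\psi^{-1})$. This density lies in $[4/(5R),4/(3R)]$ and is 1-Lipschitz, so both models satisfy Assumption 2.

Since $\delta_k=0$, the two tables coincide. With probability $1-o(1)$, Lemma A.2 gives $d(U,\psi\circ U)\geqslant\alpha/(3R)$. On that event, the estimate is at distance at least $\alpha/(6R)$ from one of the two functions. ∎

**Proof of Corollary 4.3.** The prior is uniform and the table is a function of the parameters. So the posterior is uniform on $\Pi$.

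Fix $B$. On the event $\vartheta_1\geqslant1/B$, divide the values and thresholds by $\vartheta_1$. Conditionally on $\vartheta$, Assumptions 1 and 2 then hold with $R=1/\vartheta_1$.

(a) The ratio $\vartheta_2/\vartheta_1$ has a density. By Theorem 4.1 and dominated convergence,
$$\limsup_n\ \Pr\Big(d(\hat U,U)>\frac{\log^6n}{2n}\Big)\leqslant\Pr(\vartheta_1<1/B).$$
A posterior draw $V$ has the same joint law with the table as $U$ has, and $\hat U$ is a function of the table. The same bound therefore holds for $d(\hat U,V)$. Apply the triangle inequality and let $B\to\infty$.

(b) The function $V$ built in the proof of Theorem 3.2 reproduces the table with the true thresholds. Translate it to have minimum zero, and divide it and the thresholds by $\max\{R,\operatorname{osc}V\}$. The result lies in $\Pi$, and its distance from $U$ is unchanged. That distance is at least $\tfrac c2n^{-1+1/K}$, which exceeds $n^{-1+1/K}/\log n$ for large $n$. Again let $B\to\infty$. ∎
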